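\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Learned Bits versus Convergence Rate for Hessian Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random orthogonal sketch with $m$ rows lets an iterative solver reduce the
squared error of an $n\times d$ least-squares problem by an asymptotic factor of
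$\rho=\frac{d(n-m)}{m(n-d)}$ per iteration. We determine how much this rate can
be improved by learning $B$ bits about the data matrix. We consider
unconstrained problems with $2d\le m\le n/2$, and solvers that access the matrix
only through sketched Newton solves and output a combination of the resulting
directions. The sketches may be dense and adaptive. The learned bits may depend
arbitrarily on the matrix, but not on the right-hand side. For a Gaussian matrix,
a random right-hand side and $T=o(d)$ iterations, we prove that $o(d^2)$ bits
cannot give a rate below $(1-o(1))\rho$. We also prove that for every $B$ and
every fixed $\delta>0$ the rate is
$\Omega(\rho\,2^{-(4+\delta)(1+1/T)B/d^2})$. The constant $4$ is optimal: with
shared randomness and $B\ge 21d^2$, the rate $O(\rho\,2^{-4B/(d^2+d)})$ is
attainable for every matrix. In particular, a \textsc{Count-Sketch} with
$m=o(d^2/\log d)$ rows, learned positions and learned $O(\log d)$-bit values has
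worst-case rate at least $(1-o(1))d/m$, which is the rate of a Gaussian sketch.
\end{abstract}

\section{Introduction}

The expensive part of a second order method is the linear system in the Hessian.
For the least-squares problem
\begin{equation}\label{eqn:LS}
\min_{x\in\R^d}\ \frac12\norm{Ax-b}^2,\qquad A\in\R^{n\times d},
\end{equation}
the iterative Hessian sketch (IHS) of Pilanci and Wainwright~\cite{PW16} lowers
this cost by working with $(SA)^\top(SA)$ in place of $A^\top A$, where $S$ has
only $m$ rows. Let $x^\ast$ be the minimizer of~\eqref{eqn:LS}. The
\emph{convergence rate} of a method over $T$ iterations, started at $0$, is
$(\norm{A(x_T-x^\ast)}^2/\norm{Ax^\ast}^2)^{1/T}$.

For classical random sketches this rate is known precisely. Lacotte and
Pilanci~\cite{LP19,LP20} studied first order methods preconditioned by a sketch.
They showed in~\cite[Theorems 2 and 5]{LP20} that, when $n,m,d$ grow
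proportionally, the best asymptotic rate is $d/m$ for one fixed Gaussian sketch,
and
\begin{equation}\label{eqn:rho}
\rho=\frac{d\,(n-m)}{m\,(n-d)}
\end{equation}
for one fixed random orthogonal sketch. For the one-step sketch-and-solve method,
Epperly and Webber~\cite{EW26} recently proved that random orthogonal sketches are
minimax optimal among all data-oblivious sketches. These optimality results,
like the lower bounds for oblivious subspace embeddings~\cite{NN14}, need the
sketch to be independent of $A$.

\paragraph{Learned Sketching.}
A learned sketch~\cite{IVY19} is fitted to the data. Li, Lin and
Woodruff~\cite{LLW21} brought this idea to the IHS; see also~\cite{LLLVW23}. They
learn which rows have large leverage score, as well as the nonzero values of a
\textsc{Count-Sketch}, and they report convergence rates that are smaller than
those of classical sketches by substantial constant factors. They also ask
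whether one should keep a single learned sketch or learn a new one for each
iteration.

The theory in~\cite{LLW21,LLLVW23} shows that, under assumptions on the leverage
scores, learning lets a sparse sketch match a dense random one up to logarithmic
factors. Similarly, the data-dependent row selection of Batson, Spielman and
Srivastava~\cite{BSS12} matches the Gaussian rate $d/m$. Other work bounds the
number of training samples needed to learn a sketch~\cite{BIW22}. This leaves two
questions: (1) \emph{how much must be learned to beat the rate of a dense random
sketch?} (2) \emph{how quickly does the rate improve after that?}

\paragraph{Our Contributions.}
We answer both questions in terms of the number $B$ of learned bits. We allow the
learner unlimited time and full knowledge of $A$, so that generalization plays no
role. The solver then receives $b$. It may choose a new sketch adaptively in each
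iteration, and may output any linear combination of the sketched Newton
directions; it has no other access to $A$. Section~\ref{sec:prelim} gives the
definitions. Throughout, $2d\le m\le n/2$, the dimension $d$ is large,
$\delta>0$ is arbitrary, and $c,C>0$ depend only on $\delta$.

Our main result is Theorem~\ref{thm:lower}. For a Gaussian matrix $A$, a random
$b$ and every $T\le cd$, with high probability the rate is at least
\begin{equation}\label{eqn:tradeoff}
\rho_{B,T}=\rho\cdot\max\Big\{(1-\delta)\,2^{-CB/d^2},\ \
c\,2^{-(4+\delta)(1+1/T)B/d^2}\Big\}.
\end{equation}
By the first term, $o(d^2)$ learned bits do not improve even the leading constant
in~\eqref{eqn:rho}. This holds whether the bits are spent on one sketch or spread
over many.

The second term has the correct exponent. Theorem~\ref{thm:upper} shows that with
shared randomness and $B\ge21d^2$ bits, one fixed sketch attains the rate
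$O(\rho\,2^{-4B/(d^2+d)})$ for any $A$. Thus, for $1\ll T\ll d$ and $B\gg d^2$,
every $d^2$ learned bits are worth a factor of $16+o(1)$ in the rate, and
learning a new sketch in each iteration does not increase this factor.

For sparse sketches with $O(\log m)$-bit entries we obtain a threshold in the
column sparsity $s$. There are matrices with $n=O(m)$ rows on which no single
learned sketch with $s\le cd^2/(m\log m)$ has rate below $(1-\delta)d/m$ over
$T\le cd$ iterations (Corollary~\ref{cor:sparse}). On the other hand,
$s=O(\lceil d^2/m\rceil)$ gives the rate $n^{-10}$ on every matrix
(Theorem~\ref{thm:sparse}). The gains observed in~\cite{LLW21} are consistent
with this. All three datasets there have $n>d^2$, so the $n$ learned values
already carry more than $d^2$ bits.

The proof of the lower bound builds on two known ideas. One is to show that part
of a random matrix stays hidden from an adaptive algorithm, as in lower bounds
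for matrix-vector queries~\cite{SEAR18,BHSW20,DEM26}. The other is to handle
advice by bounding the probability of solving many instances without
it~\cite{Aar05,CGLQ20}. A sketched Newton solve is a nonlinear query, and it does
change the law of the hidden part. We show that it multiplies the density by a
determinant, in the manner of the Kac--Rice formula. We then control a product of
$\Theta(d)$ such determinants accurately enough to keep both the constant $\rho$
and the exponent $4$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The matrix $A$ has full column rank, $E=\colsp(A)$, and $U\in\R^{n\times d}$ is an
orthonormal basis of $E$. We write $P_V$ for the orthogonal projection onto $V$,
and $V\ominus V'$ for the orthogonal complement of $V'$ in $V$. Thus
$Ax^\ast=P_Eb$. The norm $\norm{\cdot}$ is Euclidean, and for a real random
variable $\xi$ we write $\norm{\xi}_p=(\E|\xi|^p)^{1/p}$. We always assume that
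$d\ge2$ and $2d\le m\le n/2$, so that $d/(2m)\le\rho\le d/m$. The constants $c,C$
depend only on $\delta$ and may change from line to line.

\paragraph{Sketched Newton Solvers.}
A \emph{query} is a pair $(S,y)\in\R^{m\times n}\times\R^n$. Its \emph{answer} is
$z=A\hat x$, where $\hat x$ solves the IHS subproblem
\[
\min_{x\in\R^d}\ \Big\{\frac12\norm{SAx}^2-\langle A^\top y,x\rangle\Big\}.
\]
Equivalently, $z$ is the vector determined by
\begin{equation}\label{eqn:answer}
z\in E,\qquad y-S^\top Sz\in E^\perp .
\end{equation}
A \emph{solver} receives $b$ and a random seed in $[0,1]$, and makes a sequence of
queries. Each query is a Borel function of $b$, the seed and the earlier answers.
If $SA$ is rank deficient, the solver stops and the remaining answers are taken
to be $0$. After $T$ queries it outputs a linear combination $x_T$ of the vectors
$\hat x$. We credit it with the best such combination by defining its error as
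\[
\Delta_T=\frac{\dist(P_Eb,\ \spn(z_1,\dots,z_T))^2}{\norm{P_Eb}^2}
\ \le\ \frac{\norm{A(x_T-x^\ast)}^2}{\norm{Ax^\ast}^2}.
\]
The IHS queries $y=b-Ax_t$ and sets $x_{t+1}=x_t+\hat x$. Its error satisfies
\begin{equation}\label{eqn:IHS}
U^\top A(x_{t+1}-x^\ast)=(I-H^{-1})\,U^\top A(x_t-x^\ast),
\qquad H=U^\top S^\top SU.
\end{equation}
The model also contains the IHS with step sizes and momentum, sketch-and-solve
(take $y=S^\top Sb$), and preconditioned conjugate gradient with a fixed or
varying sketch, whose coefficients are computed from inner products among $b$ and
the answers. The answers depend on $A$ only through $E$, so a hard instance can be
given any condition number.

\paragraph{Learning a Sketch.}
A \emph{$B$-bit learned solver} is a list of $2^B$ solvers, together with an
arbitrary rule that looks at $A$ and picks one of them. The bits may encode
sketches, positions, heavy rows, step sizes, or anything else. The list may be
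random, provided that it is independent of $A$ and $b$; we call this
\emph{shared randomness}. For example, the positions of a \textsc{Count-Sketch}
may be drawn first and its values fitted afterwards.

\paragraph{Standard Facts.} We use the following.
\begin{enumerate}[label=(F\arabic*),leftmargin=32pt,topsep=2pt,itemsep=1pt]
\item\label{f:chi} For real $\nu>0$ and $p\ge1$ we have
$\norm{\chi^2_\nu}_p\le\nu+2p$, and $\norm{1/\chi_\nu^2}_p\le1/(\nu-2p)$ if
$\nu>2p$. If $\xi$ is the squared length of the projection of a uniform unit
vector in $\R^N$ onto a $D$-dimensional subspace, then
$\norm{\xi}_p\le(D+2p)/N$, and $\norm{1/\xi}_p\le N/(D-2p)$ if $D>2p$. These
follow from $x^p\le\Gamma(x+p)/\Gamma(x)\le(x+p)^p$.
\item\label{f:wishart} Let $G\in\R^{\nu\times k}$ be standard Gaussian with
$\nu\ge k$, and let $X=G^\top G$. Then $X$ is independent of $\colsp(G)$, and
$\det X$ is distributed as a product of independent variables
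$\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$. For an independent $g\sim N(0,I_k)$, the
variable $g^\top X^{-1}g$ is distributed as a ratio
$\chi^2_k/\chi^2_{\nu-k+1}$ of independent variables~\cite[Chapter 3]{Mui82}.
\item\label{f:sv} With probability at least $1-2e^{-t^2/2}$, all singular values
of this $G$ are within $\sqrt k+t$ of $\sqrt\nu$~\cite[Theorem II.13]{DS01}.
\item\label{f:conc} Let $\phi$ be a function on $SO(N)$, $N\ge3$, that is
$L$-Lipschitz in the Frobenius norm. Under the Haar measure,
$\Pr\{|\phi-\E\phi|\ge t\}\le2\exp(-\Omega(Nt^2/L^2))$~\cite[Theorem 5.17]{Mec19}.
\item\label{f:hyper} A polynomial $\Psi$ of degree at most $2j$ in independent
standard Gaussians satisfies $\norm{\Psi}_p\le(p-1)^j\norm{\Psi}_2$ for
$p\ge2$~\cite[Theorem 5.10]{Jan97}.
\end{enumerate}

\section{Learned Subspace Embeddings}\label{sec:upper}

We begin with two constructions, which show what about $d^2$ bits can achieve.
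Both give a single sketch, to be used in every iteration of the IHS.

\subsection{Learning an Index into a Random List}

The sketched Hessian $H$ has $d(d+1)/2$ free entries, so halving its distance from
the identity should cost $d(d+1)/2$ bits. Shannon's random coding
argument~\cite{Sha59} makes this precise. The proof is in
Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $B\ge21d^2$ be an integer, and draw $2^B$ independent $m\times n$ matrices with
i.i.d.\ $N(0,1/m)$ entries. For every $A$, with probability at least $1-e^{-d^2}$
the list contains a sketch with which the IHS satisfies
\[
\norm{A(x_T-x^\ast)}^2\le\Big(C_0\,\rho\,2^{-4B/(d^2+d)}\Big)^T\norm{Ax^\ast}^2
\quad\text{for all $b$ and $T$}.
\]
Here $C_0$ is an absolute constant.
\end{theorem}

\subsection{Learning the Positions and Values}

A sparse sketch can also hold enough information. The next theorem applies the
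rank reduction argument of Barvinok~\cite{Bar95} and Pataki~\cite{Pat98} to block
diagonal matrices. Its proof is in Appendix~\ref{app:sparse}.

\begin{theorem}\label{thm:sparse}
For every $A$ there is an $S\in\R^{m\times n}$ with $O(\lceil d^2/m\rceil)$ nonzero
entries per column such that $(SA)^\top SA=A^\top A$. Its entries can be rounded
to $O(\log n)$ bits so that the IHS has rate at most $n^{-10}$ for every $b$.
\end{theorem}

\section{A Lower Bound for Hessian Sketches}\label{sec:lower}

We now state the main result. The column space of a Gaussian matrix is uniformly
distributed, so the theorem applies to such a matrix.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,\frac12]$ there are $c,C>0$ such that the following holds
for $d\ge C$ and $2d\le m\le n/2$. Fix a list of $2^B$ solvers, and let $E$ be a
uniformly random $d$-dimensional subspace of $\R^n$. With probability at least
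$1-e^{-cd^2}$ over $E$, every solver in the list satisfies
\[
\Pr\big\{\Delta_T<\rho_{B,T}^{\,T}\big\}\le e^{-cdT}
\qquad\text{for all }1\le T\le cd.
\]
Here $\rho_{B,T}$ is given by~\eqref{eqn:tradeoff}, and the probability is over the
seed and a uniformly random unit vector $b\in\R^n$.
\end{theorem}

\begin{remark}
Shared randomness is covered by conditioning on the list. Some restriction
$T=O(d)$ is necessary, because $d$ generic answers span $E$. By a union bound,
the theorem also tolerates a further $cdT$ bits, for a smaller $c$, that depend on
both $A$ and $b$.
\end{remark}

\subsection{Repeated Runs on One Matrix}\label{sec:runs}

Suppose that one of $2^B$ solvers is fast on $E$. Then a solver picked blindly from
the list has a chance of about $2^{-B}$ of being fast on many right-hand sides in
a row. We show that this chance is in fact much smaller.

Call a solver \emph{smooth} if, for some $\sigma>0$, it adds independent
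$N(0,\sigma^2)$ noise to every entry of $S$ and $y$ before submitting a query. A
limiting argument will reduce the theorem to this case. Draw $E$ uniformly, and
run a smooth solver for $T$ steps repeatedly, each time with a fresh $b$ and a
fresh seed. After each run we disclose $P_Eb$, and record it as the answer to the
extra query $(I_n,b)$. The \emph{history} $\cH$ consists of all right-hand sides,
seeds, submitted queries and answers so far. If it contains $h$ queries
$(S_i,y_i)$ with answers $z_i$, put
\[
Z=\spn\{z_i: i\le h\},\qquad
W=\spn\{y_i-S_i^\top S_iz_i: i\le h\},\qquad V=(Z+W)^\perp.
\]
By~\eqref{eqn:answer}, $Z\subseteq E\subseteq W^\perp$. Let $\mu_{Z,W}$ be the
uniform distribution on the $d$-dimensional subspaces with this property. The
following lemma, proved in Appendix~\ref{app:posterior}, describes everything else
that the history reveals.

\begin{lemma}\label{lem:posterior}
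Let $h<d$. Almost surely $\dim Z=\dim W=h$, and the law of $E$ given $\cH$ has a
density with respect to $\mu_{Z,W}$ proportional to
\[
f(E)=\prod_{i=1}^h\det(U^\top S_i^\top S_iU).
\]
\end{lemma}

Next we bound the progress made by one query. Fix $\eta=\delta/1000$. We call a
pair $(q,h)$
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item of \emph{type I} if $q=\eta^2d$ and $h\le c_0d$, where
$c_0\in(0,\eta/20]$ is a small constant depending on $\delta$;
\item of \emph{type II} if $\eta d/4\le q\le(1-3\eta)(d-h)/2$.
\end{itemize}
Each condition is preserved when $h$ decreases. The two types lead to the two
terms in~\eqref{eqn:tradeoff}.

\begin{lemma}\label{lem:step}
Let $d\ge C$. Suppose that $\cH$ contains $h$ answers and the current right-hand
side $b$, for which $P_Eb$ has not been disclosed. Let $z$ be the answer to the
next query of the solver, and put
\[
b'=P_Vb,\qquad e=\dist(P_Eb,Z),\qquad e_+=\dist(P_Eb,Z+\R z).
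\]
If $(q,h)$ is of type I or II, then
\[
\E\big[e_+^{-2q}\,\big|\,\cH\big]\le\Big(\frac{\lambda n}{\rho d\norm{b'}^2}\Big)^q,
\qquad
\E\big[e^{2q}\,\big|\,\cH\big]\le\Big(\frac{\lambda d\norm{b'}^2}{n}\Big)^q,
\]
where $\lambda=\exp(5\eta)$ for type I and $\lambda=C$ for type II.
\end{lemma}

The proof is in Appendix~\ref{app:step}. The weight $f$ is a polynomial of degree
about $2dh$ in a basis of $E$, which is far too large for estimates about a single
vector. However, it has degree only $2h$ in the direction of the current error.
We therefore average over this direction first. What remains depends only on the
principal angles between the rest of $E$ and the row space of the sketch. Their
large deviations have probability $e^{-\Omega(d^2)}$, which is small enough to
absorb the full weight.

The lemma also explains the exponent. At step $h$, an extra gain by a small factor
$\theta$ has probability roughly $\theta^{(d-h)/2}$ at most. The product over all
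$h<d$ is $\theta^{d^2/4}$, which equals $2^{-B}$ when $\theta=2^{-4B/d^2}$.
Appendix~\ref{app:lower} turns this calculation into a proof of
Theorem~\ref{thm:lower}.

\subsection{Consequences for Sparse Sketches}

Counting the bits in a sparse sketch gives the following corollary, whose proof is
in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sparse}
Let $\delta\in(0,\frac12]$, $d\ge C$, $m\ge2d$, $n=\lceil8m/\delta\rceil$ and
$1\le T\le cd$. Consider a solver whose only learned parameters are $r$ sketches,
each having at most $s$ nonzero entries per column, stored as $\beta$-bit numbers.
Suppose that
\[
r\,m\,s\,(\beta+\log m)\le cd^2 .
\]
Then, with probability at least $1-e^{-cd^2}$ over a Gaussian $A$, every choice of
the sketches gives
\[
\norm{A(x_T-x^\ast)}^2\ge\Big((1-\delta)\frac dm\Big)^T\norm{Ax^\ast}^2
\]
with probability at least $1-e^{-cdT}$ over the seed and a uniform unit vector $b$.

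For the IHS, the same holds for sketches with arbitrary real entries that satisfy
$\norm{S}_{\op}\le n^{10}$ and $\sigma_{\min}(SU)\ge n^{-10}$, with $\beta$ replaced
by $T\log m$.
\end{corollary}

The sketches of~\cite{LLW21} have $s=1$. If $m=O(d)$ and $\beta=O(\log d)$, the
corollary covers a separately learned sketch in each of $\Omega(d/\log d)$
iterations, with any heavy-row oracle and any training loss.

\section{Conclusion}

On a random column space, improving on the rate of a random orthogonal sketch by a
fixed factor takes $\Theta(d^2)$ learned bits. For $1\ll T\ll d$ and $B\gg d^2$, the
best rate is $\rho\,2^{-(4+o(1))B/d^2}$. We have not determined the exact constant
factor when $B$ is comparable to $d^2$, or whether the factor $1+1/T$
in~\eqref{eqn:tradeoff} can be removed. Our lower bound does not rule out cheaper
gains on structured matrices, and it does not treat active constraints such as
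those of the LASSO.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $K=d(d+1)/2$. For one Gaussian sketch, $H=U^\top S^\top SU$ has the Wishart
density
\[
\omega(H)\propto(\det H)^{(m-d-1)/2}e^{-m\tr H/2}
\]
on the positive definite cone, which has dimension $K$. The density is largest at
$x_\ast I$, where $x_\ast=(m-d-1)/m$.

Let $\mathcal B_\eps$ be the set of symmetric matrices with
$\norm{H-I}_{\op}\le\eps\sqrt{d/m}$. The eigenvalues $x_i$ of any
$H\in\mathcal B_{1/2}$ satisfy $x_i\ge1/2$ and $|x_i-x_\ast|\le2\sqrt{d/m}$. Since
$\ln x-x+1\ge-(x-1)^2/x$,
\[
\ln\frac{\omega(H)}{\omega(x_\ast I)}
=\frac{mx_\ast}2\sum_i\Big(\ln\frac{x_i}{x_\ast}-\frac{x_i}{x_\ast}+1\Big)
\ge-\frac m2\sum_i\frac{(x_i-x_\ast)^2}{x_i}\ge-4d^2 .
\]
By~\ref{f:sv} with $t=2\sqrt d$, we have $\Pr\{H\in\mathcal B_{15}\}\ge1/2$. Hence
$\omega(x_\ast I)\operatorname{vol}(\mathcal B_{15})\ge1/2$, and for $\eps\le1/2$,
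\[
\Pr\{H\in\mathcal B_\eps\}\ge\tfrac12e^{-4d^2}(\eps/15)^K.
\]
Take $\eps=30e^{10}2^{-B/K}$, which is at most $1/2$ because $B\ge21K$. As
$K\ge d^2/2$, the last probability is at least $2^{-B}e^{d^2}$. So, except with
probability $\exp(-e^{d^2})$, some sketch in the list has $H\in\mathcal B_\eps$. For
this sketch, $\norm{I-H^{-1}}_{\op}^2\le4\eps^2d/m\le8\eps^2\rho$. The theorem follows
from~\eqref{eqn:IHS}. \qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Let $K=d(d+1)/2+1$ and $s=\lceil8K/m\rceil$. Consider the pairs consisting of a
partition of $\{1,\dots,n\}$ and a positive semidefinite matrix $M$ such that $M$ is
block diagonal for the partition, every block $M_J$ has rank $r_J\le s$, and
\[
U^\top MU=I,\qquad\tr M=n.
\]
These are $K$ linear equations. The partition into singletons with $M=I$ is such a
pair. Choose a pair with the smallest rank of $M$ and, subject to this, the fewest
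blocks.

We claim that $\sum_Jr_J(r_J+1)/2\le K$. Otherwise there is a nonzero symmetric
block diagonal $M'$, whose range lies in that of $M$, with $U^\top M'U=0$ and
$\tr M'=0$. For a suitable real $t$ the matrix $M+tM'$ is positive semidefinite and
has smaller rank, a contradiction.

It follows that the blocks with $r_J>s/2$ have total rank at most $4K/s$. There is
at most one other block, since two of them could be merged. If some block has
$r_J>s/2$, the rank of $M$ is therefore at most $8K/s\le m$. If not, there is only
one block, and the claim shows that its rank is at most $d\le m$.

Factor $M_J=S_J^\top S_J$, where $S_J$ has $r_J$ rows. Let $S$ be the direct sum of
the $S_J$, padded with zero rows. Then $S$ has at most $s$ nonzero entries per
column and $U^\top S^\top SU=I$. Since $\norm{S}_F^2=n$, rounding its entries to
$O(\log n)$ bits changes $S$ by at most $n^{-10}$ in operator norm. The bound on the
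rate follows from~\eqref{eqn:IHS}. \qed

\section{Proof of Lemma~\ref{lem:posterior}}\label{app:posterior}

We use the following property of the uniform distribution. Let $E\sim\mu_{Z,W}$, let
$x\notin Z+W$ be fixed, and put $z=P_Ex$ and $w=x-z$. Then
\begin{equation}\label{eqn:uniform}
\text{given $z$, the law of $E$ is }\mu_{Z+\R z,\,W+\R w}.
\end{equation}
Indeed, this conditional law is invariant under the orthogonal maps that fix $Z$,
$W$, $z$ and $w$ pointwise, and these maps act transitively on the possible
subspaces.

We argue by induction on $h$. Fresh right-hand sides, seeds and noise are
independent of $E$ and of the past, so revealing them does not change the law of
$E$.

Consider a query $(S,y)$ of the solver, and condition on $\cH$ and $S$. Then $S$ is
almost surely injective on $E$, and $y$ is independent of $E$ with some density
$\omega$. Put $M=S^\top S$. Let $z$ be the answer, $w=y-Mz$ and $x=z+w$.
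By~\eqref{eqn:answer}, $z=P_Ex$ and
\[
y=MP_Ex+P_{E^\perp}x .
\]
For fixed $E$, this linear map $x\mapsto y$ is block triangular with respect to
$E\oplus E^\perp$, and its determinant is $\det(U^\top MU)$. So the joint law of
$(E,x)$ is proportional to
\[
f(E)\,\det(U^\top MU)\,\omega(Mz+w)\ \mu_{Z,W}(dE)\,dx .
\]
Revealing $(y,z)$ is the same as revealing $(x,z)$, and $\omega(Mz+w)$ is a function
of $(x,z)$. By~\eqref{eqn:uniform} and Bayes' rule, the new law of $E$ has density
proportional to $f(E)\det(U^\top MU)$ with respect to $\mu_{Z+\R z,W+\R w}$.

Given $E$ and the past, the pair $(z,w)$ has a density on $E\times E^\perp$. Hence
both dimensions increase by one almost surely. For the same reason the conditions
$P_Eb\notin Z$ and $P_{E^\perp}b\notin W$, which hold almost surely at the start of a
run, continue to hold during the run while $h<d$. In particular $b\notin Z+W$.

Finally, consider the extra query $(I_n,b)$. By the previous paragraph both
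dimensions again increase by one. The claim follows from~\eqref{eqn:uniform} with
$x=b$ and Bayes' rule, since $\det(U^\top U)=1$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Condition on $\cH$ and on the next query $(S,y)$, which is conditionally independent
of $E$. In this appendix $\E$, $\Pr$ and $\norm{\cdot}_p$ refer to $\mu_{Z,W}$, while
$\E_f$ and $\Pr_f$ refer to the true conditional law in Lemma~\ref{lem:posterior}.
Put
\[
N=\dim V=n-2h,\qquad D=d-h,\qquad \ell=D-3,\qquad p=(1+\eta)q,\qquad \kappa=9/\eta.
\]
For both types of pair, $D\ge\eta d/2$ and $\ell-2p\ge cd$. Also $b'\ne0$ almost
surely, as shown in Appendix~\ref{app:posterior}.

\subsection{Removing the Weight}

Under $\mu_{Z,W}$ we can write $E=Z\oplus\colsp(G)$, where $G$ has $D$ independent
standard Gaussian columns in $V$. Let
\[
\hat b=b'/\norm{b'},\qquad V_0=V\ominus\R\hat b,\qquad E_0=E\cap V_0.
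\]
Then $E=Z\oplus E_0\oplus\R u$ orthogonally, for a unit vector $u$ with
$\langle u,\hat b\rangle>0$. Multiply $G$ on the right by an orthogonal matrix,
depending only on $\hat b^\top G$, so that only the first column has a component
along $\hat b$. This shows that $E_0$ is a uniform $(D-1)$-dimensional subspace of
$V_0$, and that given $E_0$,
\begin{equation}\label{eqn:u}
u=\frac{\gamma\hat b+g}{R},\qquad \gamma=\norm{g'},\qquad R^2=\gamma^2+\norm{g}^2 .
\end{equation}
Here $g'\in\R^D$ and $g\in V_0\ominus E_0$ are independent standard Gaussian vectors,
of total dimension $N$. The current error vector is
$P_{E\ominus Z}b=\langle b',u\rangle u$, so
\begin{equation}\label{eqn:e}
e=\norm{b'}\gamma/R .
\end{equation}

\begin{lemma}\label{lem:weight}
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item For every function $\psi\ge0$ of $E$, we have
$\E_f\psi\le\kappa^{dh}\norm{\psi}_{1+\eta}$.
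\item If $\psi\ge0$ is a function of $(E_0,u)$ that is unchanged by $g\mapsto-g$,
then $\E_f[\psi\mid E_0]\le\kappa^h\,\E[\psi^{1+\eta}\mid E_0]^{1/(1+\eta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi\ge0$ be a nonzero polynomial of degree at most $2j$ in standard Gaussians.
From $\norm{\Psi}_2\le\norm{\Psi}_1^{1/3}\norm{\Psi}_4^{2/3}$ and~\ref{f:hyper} we get
$\norm{\Psi}_2\le9^j\norm{\Psi}_1$. Applying~\ref{f:hyper} again gives
$\norm{\Psi}_{1+1/\eta}\le\kappa^j\norm{\Psi}_1$. By H\"older's inequality,
\begin{equation}\label{eqn:holder}
\E[\Psi\psi]/\E\Psi\le\kappa^j\norm{\psi}_{1+\eta}.
\end{equation}

(a) Let $\tilde G$ consist of an orthonormal basis of $Z$ followed by the columns of
$G$. The polynomial $\Psi(G)=\prod_i\det(\tilde G^\top S_i^\top S_i\tilde G)$ has
degree at most $2dh$ and equals $f(E)\det(G^\top G)^h$. As $G^\top G$ is independent
of $E$, we have $\E_f\psi=\E[\Psi\psi]/\E\Psi$. Now use~\eqref{eqn:holder}.

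(b) Fix $E_0$. Each determinant in $f$ is a Gram determinant in which only the
vector $S_iu$ varies, so it is a nonnegative quadratic form in $u$. Thus
$R^{2h}f=\Psi_0(\gamma,g)$ for a nonnegative form $\Psi_0$ of degree $2h$. As $R$ is
independent of $u$, we have $\E_f[\psi\mid E_0]=\E[\Psi_0\psi]/\E\Psi_0$, with
expectations over $(g',g)$. Since $\psi$ is even in $g$, we may replace $\Psi_0$ by
$\Psi=\frac12(\Psi_0(\gamma,g)+\Psi_0(\gamma,-g))$. Every monomial of $\Psi$ has even
degree in $g$, and hence in $\gamma$. So $\Psi$ is a nonnegative polynomial of degree
$2h$ in $(g',g)$, and~\eqref{eqn:holder} applies.
\end{proof}

The second inequality of Lemma~\ref{lem:step} follows at once.
By~\eqref{eqn:e}, Lemma~\ref{lem:weight}(b) and~\ref{f:chi},
\[
\E_f\,e^{2q}\le\kappa^h\Big(\norm{b'}^2\,\frac{d+2p}{n-2h}\Big)^q .
\]
For type II we have $\kappa^h\le C^q$, and the fraction is at most $4d/n$. For type I
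the fraction is at most $\exp(\eta)d/n$, and we take $c_0$ small enough that
\begin{equation}\label{eqn:c0}
2\kappa^h\le\exp(\eta q).
\end{equation}

\subsection{Reduction to Principal Angles}

The answer $z$ minimizes $\frac12\norm{Sz}^2-\langle y,z\rangle$ over $E$. We first
eliminate its component in $Z$. For $v\in V$ write $Sv=\tilde Sv+SJv$, where
$\tilde Sv\perp SZ$ and $Jv\in Z$. This defines linear maps $\tilde S$ and $J$ on $V$,
and $\tilde S$ has rank at most $m-h$. Write $z=z'-Jz'+\zeta$ with
$z'\in E\ominus Z$ and $\zeta\in Z$. The objective separates, and $z'$ minimizes
\[
\tfrac12\|\tilde Sz'\|^2-\langle y,z'-Jz'\rangle
\qquad\text{over }E_0\oplus\R u.
\]
The map $\tilde S$ is injective on this subspace because $S$ is injective on $E$.

For $v\in V$, let $\Pi v$ be the minimizer of $\|\tilde S(x-v)\|$ over $x\in E_0$, and
let $\alpha=\langle z',u\rangle$. The optimality condition along $E_0$ gives
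\[
z'=\alpha u+z_0-\alpha\Pi u,
\]
where $z_0\in E_0$ and the linear map $\Pi$ depend on $E_0$ but not on $u$. Define
$\Lambda:V_0\ominus E_0\to E_0$ to be $\Pi$ followed by the orthogonal projection
onto $E_0\ominus\spn(z_0,\Pi\hat b)$, and put $Q=\norm{\Lambda g}^2/R^2$.
By~\eqref{eqn:u}, $\norm{z_0-\alpha\Pi u}^2\ge\alpha^2Q$. Therefore
\[
e_+^2=\min_{x\in\R}\norm{eu-xz'}^2
\ge\min_{x\in\R}\big\{(e-x\alpha)^2+(x\alpha)^2Q\big\}\ge\frac{e^2Q}{1+Q}.
\]
Together with~\eqref{eqn:e}, this gives
\begin{equation}\label{eqn:psi}
\frac{\norm{b'}^2}{e_+^2}\ \le\ \psi:=\frac{R^2}{\gamma^2}
+\frac{R^4}{\gamma^2\norm{\Lambda g}^2}.
\end{equation}
Note that $\psi$ is a function of $(E_0,u)$ and is even in $g$.

We now bound the singular values of $\Lambda$ from below, working inside $V_0$. Fix a
subspace $F\subseteq V_0$ of dimension $m-h$ that contains the row space of
$\tilde S|_{V_0}$. It depends only on $\cH$ and $S$. Let $U_0$ be an orthonormal basis
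of $E_0$, and let $t_1\ge\dots\ge t_{D-1}$ be the eigenvalues of
$(U_0^\top P_FU_0)^{-1}-I$. These are the squared tangents of the principal angles
between $E_0$ and $F$.

The matrix $L=U_0^\top\Pi|_{V_0}$ satisfies $LU_0=I$ and $L=LP_F$, so it is a left
inverse of $P_FU_0$. The Gauss--Markov inequality gives
$LL^\top\succeq(U_0^\top P_FU_0)^{-1}$. Hence
\[
L(I-U_0U_0^\top)L^\top=LL^\top-I\succeq(U_0^\top P_FU_0)^{-1}-I.
\]
Thus the $i$-th largest singular value of $\Pi$ on $V_0\ominus E_0$ is at least
$\sqrt{t_i}$. Projecting out two directions shifts the index by at most two, so
\begin{equation}\label{eqn:interlace}
\sigma_i(\Lambda)^2\ge t_{i+2}\qquad(1\le i\le\ell).
\end{equation}

\subsection{Two Statistics of the Angles}

Define
\[
\tau=\frac{d(n-m)}{n(m-d)},\qquad a=\frac{64n}m,\qquad
\bar t=\Big(\prod_{i\ge3}t_i\Big)^{1/\ell},\qquad \Phi=\sum_{i\ge3}\min\{t_i,a\}.
\]
Observe that $1+1/\tau=1/\rho$ and $\tau\ge d/(2m)$.

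\begin{lemma}\label{lem:moment}
Put $\Sigma=\max\{\bar t\,(\ell-2p),\ \Phi-2pa\}$. Then
\[
\E_f[\psi^q\mid E_0]\le\kappa^h\Big(\frac n{D-2p}\Big)^q\Big(1+\frac n\Sigma\Big)^q .
\]
\end{lemma}

\begin{proof}
Fix $E_0$. Suppose that $\theta>0$ and $\nu>2p$ satisfy
\begin{equation}\label{eqn:laplace}
\prod_{i\ge3}(1+2xt_i)\ge(1+2x\theta)^\nu\qquad\text{for all }x>0.
\end{equation}
By~\eqref{eqn:interlace}, the Laplace transform of $\norm{\Lambda g}^2$ is then at most
that of $\theta\chi^2_\nu$. Since
$\xi^{-p}=\Gamma(p)^{-1}\int_0^\infty x^{p-1}\exp(-x\xi)\,dx$, it follows
from~\ref{f:chi} that $\big\|\norm{\Lambda g}^{-2}\big\|_p\le1/(\theta(\nu-2p))$.
Condition~\eqref{eqn:laplace} holds for $(\theta,\nu)=(\bar t,\ell)$, because
$\ln(1+2xt)$ is convex in $\ln t$. It also holds for $(\theta,\nu)=(a,\Phi/a)$,
because $\ln(1+2xt)$ is increasing and concave in $t$ and vanishes at $0$. Hence
$\big\|\norm{\Lambda g}^{-2}\big\|_p\le1/\Sigma$.

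If a function $\phi$ of $(g',g)$ is homogeneous of degree $-2j$, then $R^{2j}\phi$ is
independent of $R$. Jensen's inequality then gives
$\norm{R^{2j}\phi}_p=\norm{\phi}_p/\norm{R^{-2j}}_p\le N^j\norm{\phi}_p$. Apply this to
the two terms of $\psi$, using~\ref{f:chi} and the independence of $\gamma$ and $g$:
\[
\norm{\psi}_p\le\frac N{D-2p}+\frac{N^2}{(D-2p)\Sigma}.
\]
Finally apply Lemma~\ref{lem:weight}(b) to $\psi^q$.
\end{proof}

\begin{lemma}\label{lem:angles}
Let $d\ge C$ and $j=\lfloor d/20\rfloor$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $D\ge\eta d/2$, then $\norm{1/\bar t\,}_{\ell j}\le7m/n$.
\item If $h\le\eta d/20$, then $\Pr\{\Phi<(1-\eta)n\tau\}\le\exp(-c_1d^2)$, where
$c_1>0$ depends only on $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate $E_0$ from a Gaussian matrix, and split its rows between $F$ and
$V_0\ominus F$. The $t_i$ are then the eigenvalues of $X^{-1}Y$, where $X$ and $Y$ are
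the Gram matrices of independent Gaussian matrices with $D-1$ columns and,
respectively, $m-h$ and $n-m-h-1$ rows. Expanding $Y$ over its rows and
using~\ref{f:wishart},
\begin{equation}\label{eqn:trace}
\sum_it_i=\tr(X^{-1}Y)=\sum_{k=1}^{n-m-h-1}\xi_k,
\qquad\xi_k\sim\chi^2_{D-1}/\chi^2_{m-d+2}.
\end{equation}

(a) By~\eqref{eqn:trace} and~\ref{f:chi},
$\norm{t_1}_{4j}\le n(d+8j)/(m-d-8j)\le5dn/m$. By~\ref{f:wishart}, $\det X$ is a
product of $D-1$ independent $\chi^2$ variables with at most $m$ degrees of freedom.
Likewise $\det Y$ is such a product with at least $n-m-d\ge n/4$ degrees of freedom
in each factor. Hence
\[
\norm{\frac{\det X}{\det Y}}_{2j}\le\Big(\frac{m+4j}{n/4-4j}\Big)^{D-1}
\le\Big(\frac{6m}n\Big)^{\ell+2}.
\]
Since $\bar t^{\,-\ell}\le t_1^2\det X/\det Y$, the Cauchy--Schwarz inequality gives
$\|\bar t^{\,-\ell}\|_j\le(30d)^2(6m/n)^\ell$. This is at most $(7m/n)^\ell$ for large
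$d$.

(b) Let $\Phi'=\sum_{i\ge1}\min\{t_i,a\}$. Below, $o(1)$ tends to $0$ as $d\to\infty$,
uniformly in $m,n,h$. We have $\sqrt{m-h}-\sqrt{D-1}\ge\sqrt m-\sqrt d\ge0.29\sqrt m$.
So by~\ref{f:sv}, with probability $1-o(1)$ we have $X\succeq(m/16)I$ and
$Y\preceq4nI$. On this event $t_1\le a$ and $\Phi'=\sum_k\xi_k$. Each $\xi_k$ is at least
$(1-\eta/10)d/(m-d)$ with probability $1-o(1)$, and there are at least
$(1-\eta/10)(n-m)$ of them. Taking expectations term by term on this event gives
\[
\E\Phi'\ge(1-\eta/3)\,n\tau.
\]

Now $\Phi'$ is the sum of $\min\{x^{-2}-1,a\}$ over the singular values $x$ of
$P_FU_0$. This function of $x$ has Lipschitz constant $2(1+a)^{3/2}$. The vector of
singular values is $1$-Lipschitz in the Frobenius norm, so $\Phi'$ is
$O(\sqrt d\,(n/m)^{3/2})$-Lipschitz in $U_0$. Take $U_0$ to be the first $D-1$ columns
of a Haar matrix in $SO(N-1)$, where $N-1\ge n/2$. By~\ref{f:conc}, a deviation of
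$\eta n\tau/3\ge\eta nd/(6m)$ has probability at most
\[
2\exp\Big(-\Omega\Big(\frac{n\,(\eta nd/m)^2}{d\,(n/m)^3}\Big)\Big)
=2\exp\big(-\Omega(\eta^2dm)\big).
\]
Finally, $\Phi\ge\Phi'-2a\ge\Phi'-\eta n\tau/3$ for large $d$.
\end{proof}

\subsection{Completing the Proof}

By~\eqref{eqn:psi}, it remains to show that $\E_f\psi^q\le(\lambda n/(\rho d))^q$.
Lemmas~\ref{lem:weight}(a) and~\ref{lem:angles}(a) give
\[
\E_f\,\bar t^{\,-\ell j/2}\le\kappa^{d^2}(7m/n)^{\ell j/2}\le(Cm/n)^{\ell j/2},
\]
because $\ell j\ge cd^2$. Now $2q\le\ell j/2$, $\Sigma\ge cd\,\bar t$ and
$m/d\le1/\rho$. So for both types of pair,
\begin{equation}\label{eqn:crude}
\E_f\,(1+n/\Sigma)^{2q}\le(C/\rho)^{2q}.
\end{equation}

For type II, Lemma~\ref{lem:moment} and~\eqref{eqn:crude} finish the proof, since
$\kappa^h\le C^q$ and $D-2p\ge cd$.

For type I, let $\mathcal G$ be the event $\Phi\ge(1-\eta)n\tau$. We have
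$2pa\le\eta n\tau$, so on $\mathcal G$,
\[
1+\frac n\Sigma\le1+\frac1{(1-2\eta)\tau}\le\frac{\exp(3\eta)}\rho .
\]
By Lemmas~\ref{lem:weight}(a) and~\ref{lem:angles}(b), if $c_0$ is small enough then
\[
{\Pr}_f(\mathcal G^c)\le\kappa^{dh}\exp(-c_1d^2/2)\le\exp(-c_1d^2/4).
\]
By~\eqref{eqn:crude} and the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes at
most $(C/\rho)^q\exp(-c_1d^2/8)$ to $\E_f(1+n/\Sigma)^q$. As $q\le d$, this is at most
$\rho^{-q}$ for large $d$. Also $n/(D-2p)\le\exp(\eta)n/d$. Lemma~\ref{lem:moment}
and~\eqref{eqn:c0} now give
\[
\E_f\psi^q\le2\kappa^h\Big(\frac{\exp(4\eta)\,n}{\rho d}\Big)^q
\le\Big(\frac{\exp(5\eta)\,n}{\rho d}\Big)^q.
\]
This proves Lemma~\ref{lem:step}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a solver and an integer $T\ge1$ with $T+1\le c_0d$. We perform $k$ runs and use
an exponent $q_j$ in run $j$. There are two choices of parameters:
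\begin{align*}
\text{I:}&\quad k=\Big\lfloor\frac{c_0d}{T+1}\Big\rfloor, &q_j&=\eta^2d;\\
\text{II:}&\quad k=\Big\lfloor\frac{(1-\eta)d}{T+1}\Big\rfloor,
&q_j&=\frac{1-3\eta}2\,\big(d-j(T+1)\big).
\end{align*}
Throughout run $j$ we have $h\le j(T+1)<d$, so $(q_j,h)$ is of the corresponding type.
Let $\lambda$ be as in Lemma~\ref{lem:step}. In case II we may assume that
$\lambda\ge2/\eta$. Fix $\theta\in(0,1)$, and say that a run \emph{succeeds} if
$\Delta_T<(\theta\rho/\lambda^3)^T$. Put $J=(1-\eta)T\sum_jq_j$. We first show that
\begin{equation}\label{eqn:product}
\Pr\{\text{all $k$ runs succeed}\}\le\theta^J,
\end{equation}
where the probability includes the choice of $E$.

\paragraph{Smooth solvers.}
Consider the experiment of Section~\ref{sec:runs}. Condition on the history before
run $j$, and write $q=q_j$. Let $\cH_t$, $b'_t$ and $e_t$ be the values of $\cH$, $b'$
and $e$ after $t$ queries of this run. Since $b$ is a fresh uniform unit vector,
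\ref{f:chi} gives
\[
\big\|\norm{b_0'}^{-2}\big\|_q\le\frac n{n-2h-2q}\le\lambda,\qquad
\big\|\norm{P_Eb}^2\big\|_{q/\eta}\le\frac{d+2q/\eta}n\le\frac{\lambda d}n .
\]
The first bound and Lemma~\ref{lem:step} imply
$\E\,e_1^{-2q}\le(\lambda^2n/(\rho d))^q$. For $1\le t<T$, the two parts of
Lemma~\ref{lem:step} and Jensen's inequality give
\[
\E[e_{t+1}^{-2q}\mid\cH_t]
\le\Big(\frac{\lambda^2}\rho\Big)^q\frac1{\E[e_t^{2q}\mid\cH_t]}
\le\Big(\frac{\lambda^2}\rho\Big)^q\,\E[e_t^{-2q}\mid\cH_t].
\]
Hence $\norm{e_T^{-2}}_q\le(n/d)(\lambda^2/\rho)^T$. By H\"older's inequality,
\[
\big\|\norm{P_Eb}^2/e_T^2\big\|_{(1-\eta)q}
\le\big\|\norm{P_Eb}^2\big\|_{q/\eta}\,\norm{e_T^{-2}}_q\le(\lambda^3/\rho)^T .
\]
By Markov's inequality, the event
$\mathcal E_j=\{e_T^2<(\theta\rho/\lambda^3)^T\norm{P_Eb}^2\}$ has conditional
probability at most $\theta^{(1-\eta)q_jT}$. The space $Z$ contains all answers of run
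$j$, so success of this run implies $\mathcal E_j$. Moreover, $\mathcal E_j$ is
determined by the history once $P_Eb$ has been disclosed. Multiplying the
conditional probabilities proves~\eqref{eqn:product}.

\paragraph{General solvers.}
Fix $\eps>0$. By the theorems of Lusin and Tietze, the rule for each of the $T$
queries can be replaced by a continuous rule that agrees with it, except on a set
of arguments that the original run reaches with probability at most $\eps$. Add
noise of size $\sigma$ to these continuous rules to obtain a smooth solver. Couple
the solvers for all $\sigma$ by using the same $E$, right-hand sides, seeds and
unscaled noise.

With probability at least $1-kT\eps$, none of the $k$ original runs reaches an
exceptional set. The answer to $(S,y)$ is continuous wherever $SA$ has full rank. So
on this event, by induction on $t$, the smooth answers converge as $\sigma\to0$ to the
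original ones, up to the time the original run stops. Success means that some
linear combination of the answers has error strictly below the threshold, and so it
persists for all small $\sigma$. By Fatou's lemma, the left side
of~\eqref{eqn:product} is at most $\theta^J+kT\eps$. Now let $\eps\to0$.

\paragraph{The union bound.}
In case I we have $kT\ge c_0d/4$, so $J\ge cd^2$. In case II, since $T+1\le\eta d$,
\[
(T+1)\sum_{j=1}^k\big(d-j(T+1)\big)\ge\int_{\eta d}^{(1-\eta)d}(d-x)\,dx
=(1-2\eta)\frac{d^2}2,
\]
and therefore
\[
J\ge\frac{(1-6\eta)\,d^2}{4(1+1/T)} .
\]

Choose $\theta=\exp(-\eta)2^{-B/J}$, and let $\pi(E)$ be the probability that one run
succeeds, given $E$. The runs are independent given $E$, so~\eqref{eqn:product} says
that $\E\,\pi(E)^k\le2^{-B}\exp(-\eta J)$. By Markov's inequality,
\[
\Pr\big\{\pi(E)>\exp(-\eta J/(2k))\big\}\le2^{-B}\exp(-\eta J/2).
\]
In both cases $J\ge cd^2$ and $k\le d/T$. Take a union bound over the $2^B$ solvers,
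the values of $T$ and the two cases. With probability at least $1-\exp(-cd^2)$, all
of the resulting success probabilities are at most $\exp(-cdT)$.

It remains to evaluate the threshold $\theta\rho/\lambda^3$. In case I it equals
$\exp(-16\eta)2^{-B/J}\rho\ge(1-\delta)2^{-CB/d^2}\rho$. In case II it is at least
$c\,2^{-(4+\delta)(1+1/T)B/d^2}\rho$, because $4/(1-6\eta)\le4+\delta$. These are the two
terms of~\eqref{eqn:tradeoff}. \qed

\section{Proof of Corollary~\ref{cor:sparse}}\label{app:cor}

The positions and values of the sketches are described by
$B=O(rns(\beta+\log m))$ bits. Apply Theorem~\ref{thm:lower} with $\delta/8$ in place
of $\delta$. We have $\rho\ge(1-m/n)d/m\ge(1-\delta/8)d/m$. If the constant $c$ in the
corollary is small enough, then also $2^{-CB/d^2}\ge1-\delta/8$. Hence
$\rho_{B,T}\ge(1-\delta/2)d/m$, which proves the first claim.

For real entries, round each entry to the nearest multiple of $n^{-100T}$. This
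preserves zeros and uses $O(T\log m)$ bits per entry, so the first part applies to
the rounded sketches, with rate $(1-\delta/2)d/m$. Each factor $I-H^{-1}$
in~\eqref{eqn:IHS} has norm at most $n^{21}$, before and after rounding, and changes
by at most $6n^{51-100T}$. The product of $T$ factors therefore changes by at most
$n^{-2T}$. With the stated probability, the original sketches thus satisfy
\[
\frac{\norm{A(x_T-x^\ast)}}{\norm{Ax^\ast}}
\ge\Big(\Big(1-\frac\delta2\Big)\frac dm\Big)^{T/2}-n^{-2T}
\ge\Big((1-\delta)\frac dm\Big)^{T/2}
\]
for $d\ge C$. \qed

\end{document}
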